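# The Cost of Field Independence in Linear Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoding matrix of a single unicast index coding problem (SUICP) is *field independent* if it has integer entries and is valid over every finite field. Vaddi and Rajan used such matrices to bound the broadcast rate under symmetric neighboring interference. We ask how much rate this property can cost for a general SUICP. The benchmark is the supremum over all fields, characteristic zero included, of the optimal vector linear rate. When the decoders may depend on the field, we prove that the worst-case cost is exactly a factor of two. The factor two is approached by problems that have an optimal scalar linear code over every field. When the decoders must also be integer matrices, almost the whole coding gain can be lost. For infinitely many $K$, we give a $K$-message problem with cyclically symmetric, non-neighboring interference that has scalar linear codes of length $K^{o(1)}$ over every field, while every vector linear code over the integers has rate at least $K^{1-o(1)}$.

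## I. Introduction and Background

In index coding [1], [2], one transmitter broadcasts to receivers that already hold some of the messages. A single unicast index coding problem (SUICP) $G$ has messages $x_0,\dots,x_{K-1}$ and receivers $R_0,\dots,R_{K-1}$, and is specified by interference sets $\mathcal I_k\subseteq[0:K-1]\setminus\{k\}$. Receiver $R_k$ wants $x_k$ and knows every $x_j$ with $j\notin\mathcal I_k\cup\{k\}$. The broadcast rate $\beta(G)$ is the infimum of the rates of all codes, linear or not [3]. A set of messages is *independent* if each member interferes at the receiver of every other member. The size of an independent set is a lower bound on $\beta(G)$.

Let $A$ be a commutative ring and let $x_k\in A^b$. A $b$-dimensional linear code of length $N$ broadcasts $\sum_k x_k\mathbf L_k$, where the $\mathbf L_k$ are the $b\times N$ blocks of a $Kb\times N$ matrix $\mathbf L$. Its rate is $N/b$, and it is *scalar* if $b=1$. The matrix $\mathbf L$ is *valid over $A$* if there are $N\times b$ decoding matrices $\mathbf M_k$ over $A$ with

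$$\mathbf L_k\mathbf M_k=\mathbf I_b,\qquad \mathbf L_j\mathbf M_k=\mathbf 0\quad (j\in\mathcal I_k).\tag{1}$$

Let $\beta_A(G)$ be the infimum of the rates of such matrices. Over a field, (1) is equivalent to

$$\operatorname{rank}\mathbf L_{\mathcal I_k\cup\{k\}}=\operatorname{rank}\mathbf L_{\mathcal I_k}+b\quad\text{for all }k,\tag{2}$$

where $\mathbf L_J$ consists of the blocks indexed by $J$.

### A. Field independent index codes

Under symmetric neighboring interference (SNI), $\mathcal I_k$ consists of the $U$ indices before $k$ and the $D\ge U$ indices after it, modulo $K$. Maleki, Cadambe and Jafar [4] proved that $\beta\ge D+1$. Vaddi and Rajan [5] obtained the upper bound

$$\beta\le R_{airm}(K,D,U)\le \frac{K}{\lfloor K/(D+1)\rfloor}$$

from adjacent independent row (AIR) matrices. They point out that the same matrix serves over every finite field. In the version of their scheme given in [6], a receiver inverts an integer matrix that is nonsingular over every field, so the decoders are integer matrices too. These two properties suggest the following quantities.

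**Definition 1.** An integer matrix is a *field independent encoding matrix* for $G$ if it is valid over every finite field. Let $\beta_{enc}(G)$ be the infimum of the rates of such matrices. Let

$$\beta_{all}(G)=\sup_{\mathbb F}\beta_{\mathbb F}(G),$$

where $\mathbb F$ ranges over all fields, including those of characteristic zero.

An integer matrix has the same rank over $\mathbb Q$ as over $\mathbb F_p$ for all but finitely many primes $p$. By (2), a field independent encoding matrix is therefore valid over $\mathbb Q$, and hence over every field. Thus

$$\beta(G)\le\beta_{all}(G)\le\beta_{enc}(G)\le\beta_{\mathbb Z}(G).\tag{3}$$

In $\beta_{all}$ the whole code may be chosen after the field. In $\beta_{enc}$ only the decoders may be. In $\beta_{\mathbb Z}$ both the encoder and the decoders are fixed in advance.

For SNI with fixed $D$ and $K\to\infty$, all four quantities tend to $D+1$, so field independence is asymptotically free. We ask how large the last two gaps in (3) can be for other problems.

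### B. Review of the known results

For matroids there is no such gap. Tutte [7] proved that a matroid representable over every field is represented over all of them by one integer matrix.

For index coding, the known separations compare one field with another. Lubetzky and Stav [8] gave problems whose optimal scalar linear length is $K^{o(1)}$ over one field and $K^{1-o(1)}$ over another. Following the Fano and non-Fano networks of Dougherty, Freiling and Zeger [9], Blasiak, Kleinberg and Lubetzky [10] obtained polynomial gaps for vector linear codes. Sharififar, Sadeghi and Aboutorab [11] gave, for each prime $p$, problems on which linear coding is optimal only in characteristic $p$, or only outside it. All these results show that some field is bad. They bound $\beta_{all}$ from below and do not separate it from $\beta_{enc}$ or $\beta_{\mathbb Z}$.

Connelly and Zeger [12] showed that finite rings do not improve on the best finite field in linear network coding capacity. Our question concerns the opposite comparison, between the integers and the worst field. Its closest analogue is black-box secret sharing, studied by Cramer and Fehr [13], where one integer scheme must work over every finite abelian group. We know of no earlier determination of either gap for index coding.

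### C. Contributions

- For every SUICP, $\beta_{enc}\le 2\beta_{all}$ (Theorem 1).
- The constant two cannot be lowered, even for problems that have an optimal scalar linear code over every field (Theorem 2). This is the main result.
- For infinitely many $K$ there is a cyclically symmetric SUICP with $\beta_{enc}\le K^{o(1)}$ and $\beta_{\mathbb Z}\ge K^{1-o(1)}$ (Theorem 3). The exponents are best possible, since $1\le\beta_{enc}\le\beta_{\mathbb Z}\le K$.

Both lower bounds hold for vector linear codes of every dimension.

Several tools come from earlier work. The problem in Definition 3 adapts the universal minrank graphs of Peeters [14] to a ring, and Lemma 4 uses classical ruler constructions in the manner of von Staudt. Lexicographic products were used to amplify index coding gaps in [10]. Here the gap cannot be multiplicative, by Theorem 1, and the product serves instead to produce levels at which an arbitrary code has almost no slack. Theorem 3 uses the polynomial method of Frankl and Wilson [15], as [8] does, together with a 2-adic form of the entrywise product bound of [14].

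Section II proves the upper bound and Section III proves that it is tight. Section IV treats integer decoders, and Section V lists what remains open.

## II. Field Independent Encoding Matrices: Achievability

The proof places two partial solutions side by side, a device also used in [13].

**Theorem 1.** Every SUICP satisfies $\beta_{enc}(G)\le2\beta_{all}(G)$. If $G$ has a scalar linear code of length $N$ over every field, then it has a scalar field independent encoding matrix of length $2N$.

*Proof.* Fix $\rho>\beta_{all}(G)$. Take a matrix $\mathbf L'$ of rate at most $\rho$ that is valid over $\mathbb Q$, and clear its denominators. By (2), it is valid over $\mathbb F_p$ for all primes outside a finite set $\mathcal P$.

For each $p\in\mathcal P$, take a valid matrix over $\mathbb F_p$ of rate at most $\rho$. Repeating these finitely many codes and $\mathbf L'$, and adding zero columns, we may give them a common dimension $b$ and a common length at most $\rho b$. By the Chinese remainder theorem, there is an integer matrix $\mathbf L''$ that reduces to the chosen matrix modulo each $p\in\mathcal P$.

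Adding columns preserves validity. So $[\mathbf L'\ \ \mathbf L'']$ is valid over every $\mathbb F_p$, and hence over every finite field. Its rate is at most $2\rho$. The same argument with $b=1$ gives the second statement. ∎

**Remark 1.** The Chinese remainder theorem alone handles any finite set of primes at no cost. The second block is needed only because there are infinitely many primes.

## III. Tightness of the Factor Two

We first construct a problem on which every nearly optimal rational code becomes almost useless modulo 2. We then pass to its lexicographic powers to remove the assumption of near optimality.

### A. Rational subspaces and their reductions

For a subspace $C\subseteq\mathbb Q^n$, let $\overline C\subseteq\mathbb F_2^n$ be the image of $C\cap\mathbb Z^n$ modulo 2. The group $\mathbb Z^n/(C\cap\mathbb Z^n)$ is torsion-free and hence free, so

$$\dim\overline C=\dim C.$$

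Reduction preserves inclusions. It need not preserve sums: the lines spanned by $(1,0)$ and $(1,2)$ have the same reduction.

**Definition 2.** A *pair* on a finite set $\Omega$ consists of subspaces $C\subseteq\mathbb Q^\Omega$ and $E\subseteq\mathbb F_2^\Omega$. Its dimensions are

$$f=\dim C,\qquad h=\dim E,\qquad g=\dim(\overline C+E).$$

Suppose that $\Omega$ is partitioned into blocks $\Omega_k$ indexed by the messages of an SUICP. The *derived pair* $(C_k,E_k)$ on $\Omega_k$ is given by

$$C_k=\{c|_{\Omega_k}:\ c\in C,\ \ c|_{\Omega_j}=0\text{ for all }j\in\mathcal I_k\},$$

and by the same formula for $E_k$. Its dimensions are denoted $f_k,h_k,g_k$. For a set $B$ of messages, $|_B$ denotes restriction to $\bigcup_{k\in B}\Omega_k$.

If $C$ is the space of broadcast linear forms, then $C_k$ is the space of forms in $x_k$ that $R_k$ can recover.

**Lemma 1.** For every independent set $B$,

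$$f\ge\sum_{k\in B}f_k,\qquad h\ge\dim E|_B\ge\sum_{k\in B}h_k,\qquad g\ge\sum_{k\in B}g_k.$$

*Proof.* For $k\in B$, a vector that vanishes on the blocks of $\mathcal I_k$ vanishes on all the other blocks of $B$. Hence $C|_B\supseteq\bigoplus_{k\in B}C_k$ and $E|_B\supseteq\bigoplus_{k\in B}E_k$. This gives the first two claims.

Choose a basis of a complement of $\overline C$ in $\overline C+E$, lift it to integer vectors, and adjoin these to $C$. The resulting space $C'$ has dimension at most $g$, and $\overline{C'}\supseteq E$. The reduction of $C'|_B$ contains $\bigoplus_{k\in B}\overline{C_k}$, because $C'\supseteq C$. It also contains $\overline{C'}|_B$, and hence $\bigoplus_{k\in B}E_k$. Therefore $g\ge\dim C'|_B\ge\sum_{k\in B} g_k$. ∎

For the rest of this section, $\ell\ge4$ is a power of two. The next lemma says that 2-adically close members of a pencil of subspaces have close reductions on average, however the pencil is embedded.

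**Lemma 2.** Let $W$ be a rational vector space, and let $\alpha,\gamma:W\to\mathbb Q^n$ be injective linear maps with $\alpha W\cap\gamma W=0$. Put $Y_a=(\alpha+a\gamma)W$ and

$$d_a=\dim(\overline{Y_a}+\overline{Y_{a+\ell}})-\dim W.$$

Then $\sum_{a=0}^{\ell-1}d_a\le\dim W$.

*Proof.* For each $a\in[0:\ell-1]$, choose integer vectors $u_{a,1},\dots,u_{a,d_a}\in Y_{a+\ell}$ whose reductions are independent modulo $\overline{Y_a}$. The group $\mathbb Z^n/(Y_a\cap\mathbb Z^n)$ is free, and its reduction is $\mathbb F_2^n/\overline{Y_a}$. So there are integer linear forms $\xi_{a,1},\dots,\xi_{a,d_a}$ that vanish on $Y_a$ and for which $\xi_{a,i}(u_{a,j})$ is odd exactly when $i=j$.

Write $u_{a',j}=(\alpha+(a'+\ell)\gamma)w_{a',j}$. Since $\xi_{a,i}$ vanishes on $(\alpha+a\gamma)W$,

$$\ell\,\xi_{a,i}(\gamma w_{a',j})=\frac{\ell}{\ell+a'-a}\,\xi_{a,i}(u_{a',j}).\tag{4}$$

Consider the square matrix with these entries, with rows $(a,i)$ and columns $(a',j)$. The left side of (4) shows that it factors through $W$, so its rank is at most $\dim W$.

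If $a\ne a'$, then $\ell$ does not divide $\ell+a'-a$. In lowest terms, the fraction in (4) then has an even numerator and an odd denominator. Hence all entries have odd denominators, and the matrix is the identity modulo 2. Its rank is therefore $\sum_a d_a$. ∎

### B. The index coding problem $G_\ell$

Let $\Lambda$ be the ring $\mathbb Z[\tfrac12]\times\mathbb F_2$, with the integers embedded diagonally, and let $\varepsilon=(0,1)$. We use three properties:

- $\Lambda$ has a homomorphism to every field;
- $2\varepsilon=0$;
- $\ell+\varepsilon=(\ell,1)$ is a unit.

For $v\in\Lambda^\ell$, let $v^\circ\in\mathbb Q^\ell$ be its image under projection to the first factor. Let $e_1,\dots,e_\ell$ be the standard basis.

**Definition 3.** Let $\mathcal V\subset\Lambda^\ell$ be the set of vectors whose coordinates all have the form $a$ or $a+\varepsilon$ with $a\in[-1:2\ell+2]$. A *frame* is a basis of $\Lambda^\ell$ contained in $\mathcal V$.

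The SUICP $G_\ell$ has one message $(B,v)$ for every frame $B$ and every $v\in B$. The message $(B',v')$ interferes at the receiver of $(B,v)$ if and only if the coefficient of $v$ is zero when $v'$ is expanded in the basis $B$.

The messages belonging to one frame form an independent set of size $\ell$, which we also call $B$. These sets partition the messages.

**Lemma 3.** $G_\ell$ has a scalar linear code of length $\ell$ over every field.

*Proof.* Give $(B,v)$ the encoding row $v$. As its decoder, take the coordinate form of $v$ in the basis $B$. Then (1) holds over $\Lambda$. Apply a homomorphism from $\Lambda$ to the field. ∎

**Lemma 4.** There is a constant $c\ge1$, depending only on $\ell$, with the following property. Let $\Omega$ be partitioned into blocks indexed by the messages of $G_\ell$, let $C\subseteq\mathbb Q^\Omega$ be a subspace, and put

$$\delta=\sum_B\Big(f-\sum_{k\in B}f_k\Big),\tag{5}$$

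where $B$ ranges over the frames. Then some frame $B$ satisfies

$$\dim\big(\overline C|_B\big)\le\frac{2f}{\ell}+c\delta.$$

*Proof.* Every term of (5) is nonnegative by Lemma 1. For subspaces $X$ and $Y$, write $X\preceq Y$ if $X\cap Y$ has codimension $O(\delta)$ in $X$. The implied constants, and the number of steps below, depend only on $\ell$. The relation is transitive. If $X\preceq Y$ and $X'\preceq Y'$, then

$$X+X'\preceq Y+Y',\qquad X\cap X'\preceq Y\cap Y',\qquad \overline X\preceq\overline Y.$$

The last of these holds because $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$.

*Step 1: Row spaces.* Let $\mathbf H$ be a matrix whose $f$ columns form a basis of $C\cap\mathbb Z^\Omega$. Let $V_k\subseteq\mathbb Q^f$ be spanned by its rows in $\Omega_k$. The dimension of $\overline C|_B$ is the rank modulo 2 of the rows belonging to $B$. Hence

$$\dim\big(\overline C|_B\big)\le\dim\sum_{k\in B}\overline{V_k}.\tag{6}$$

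Put $I_k=\sum_{j\in\mathcal I_k}V_j$, so that $f_k=\dim(V_k+I_k)-\dim I_k$. Choose a complement $T_k$ of $V_k\cap I_k$ in $V_k$, and a projection $P_k$ of $\mathbb Q^f$ onto $T_k$ that vanishes on $I_k$. Then $P_k$ has rank $f_k$.

Within a frame $B$ these projections annihilate one another. So $1-\sum_{k\in B}P_k$ has rank $f-\sum_{k\in B}f_k\le\delta$.

Let $(B',v')$ be a message such that $v'$ lies in the $\Lambda$-span of a subset $J\subseteq B$. By Definition 3, $P_{(B,v)}$ vanishes on $V_{(B',v')}$ for every $v\in B\setminus J$. Therefore

$$V_{(B',v')}\preceq\bigoplus_{v\in J}T_{(B,v)}.\tag{7}$$

In particular, for a fixed vector $v$, all the spaces $V_{(B,v)}$ and $T_{(B,v)}$ are related by $\preceq$ in both directions. Fix one of them and call it $V_v$.

A vector of $\mathcal V$ with a coordinate $\pm1$ can be completed to a frame by standard basis vectors. So can a pair of vectors of $\mathcal V$ with a $2\times2$ minor $\pm1$. This covers every vector and every pair used in Steps 2 and 3.

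*Step 2: Coordinates.* Let $X_i=T_{(B_0,e_i)}$, where $B_0$ is the standard frame. The sum of the $X_i$ is direct.

Fix $i\ge2$ and put $\Gamma=V_{e_1+e_i}\cap(X_1\oplus X_i)$. By (7), $V_{e_1+e_i}\preceq\Gamma$. Apply (7) to a frame containing $e_1,e_1+e_i$ and to a frame containing $e_i,e_1+e_i$. This gives

$$\Gamma\cap X_1\preceq0,\qquad \Gamma\cap X_i\preceq0,\qquad X_i\preceq\Gamma+X_1,\qquad X_1\preceq\Gamma+X_i.$$

A complement of $(\Gamma\cap X_1)\oplus(\Gamma\cap X_i)$ in $\Gamma$ is therefore the graph of an isomorphism $\iota_i$ from a subspace of $X_1$ to a subspace of $X_i$, each of codimension $O(\delta)$.

Let $W\subseteq X_1$ be the intersection of the domains of $\iota_2,\dots,\iota_\ell$, and let $\iota_1$ be the identity. The map $e_i\otimes w\mapsto\iota_iw$ embeds $\mathbb Q^\ell\otimes W$ in $\mathbb Q^f$. Hence

$$\dim W\le f/\ell.\tag{8}$$

For $y\in\mathbb Q^\ell$, let $W(y)$ be the image of $y\otimes W$. Call a vector $v$ *rigid* if $V_v\preceq W(v^\circ)$. By construction, all the $e_i$ are rigid, and so are the $e_1+e_i$ with $i\ge2$.

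*Step 3: Further rigid vectors.* Write $\langle\cdot,\cdot\rangle$ for the span over $\Lambda$. Suppose that

$$v\in\langle v_1,v_2\rangle\cap\langle v_3,v_4\rangle,$$

that each of the two pairs is part of a frame, and that $v_1,\dots,v_4$ are rigid. Let $\Pi$ and $\Pi'$ be the rational planes spanned by $v_1^\circ,v_2^\circ$ and by $v_3^\circ,v_4^\circ$. By (7), $V_v\preceq(\Pi\cap\Pi')\otimes W$. If $\Pi\ne\Pi'$, their intersection is the line through $v^\circ$, and so $v$ is rigid.

We apply this rule with distinct indices $i,j\ge2$. First,

$$e_i-e_j\in\langle e_i,e_j\rangle\cap\langle e_1+e_i,\ e_1+e_j\rangle$$

is rigid. Next, let $y$ be an integer vector with $y_1=1$. We have

$$\begin{aligned}
y+e_i+e_j&\in\langle y+e_i,\ e_j\rangle\cap\langle y+e_j,\ e_i\rangle,\\
y+2e_i&\in\langle y+e_i,\ e_i\rangle\cap\langle y+e_i+e_j,\ e_i-e_j\rangle.
\end{aligned}$$

In each line the two planes are distinct, since they meet the hyperplane of vectors with first coordinate zero in different lines. So the property "$y,y+e_2,\dots,y+e_\ell$ are rigid" passes from $y$ to $y+e_i$, as long as the vectors stay in $\mathcal V$. It holds for $y=e_1$. Thus every integer vector with first coordinate $1$ and all other coordinates in $[0:2\ell+1]$ is rigid.

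Finally, let $z$ be such a vector with all coordinates at most $2\ell-1$. Since $2\varepsilon=0$,

$$z+\varepsilon e_i\in\langle z,\ e_i\rangle\cap\langle z,\ z+e_i+2e_j\rangle.\tag{9}$$

The two rational planes are again distinct. Hence $z+\varepsilon e_i$ is rigid, that is, $V_{z+\varepsilon e_i}\preceq W(z)$.

*Step 4: A frame that collapses modulo 2.* For $y\in\{1\}\times[0:\ell-1]^{\ell-1}$, put

$$B_y=\{y\}\cup\{y+(\ell+\varepsilon)e_i:\ i\in[2:\ell]\}.$$

Its determinant is the unit $(\ell+\varepsilon)^{\ell-1}$, so it is a frame. All its vectors are rigid, by Step 3 with $z=y+\ell e_i$. Define

$$d_i(y)=\dim\big(\overline{W(y)}+\overline{W(y+\ell e_i)}\big)-\dim W.$$

By (6),

$$\dim\big(\overline C|_{B_y}\big)\le\dim W+\sum_{i=2}^\ell d_i(y)+O(\delta).$$

Fix $i\ge2$ and all coordinates of $y$ except $y_i$. Apply Lemma 2 with $\alpha=\sum_{j\ne i}y_j\iota_j$ and $\gamma=\iota_i$. It shows that the average of $d_i(y)$ over $y_i$ is at most $(\dim W)/\ell$. Consequently some $y$ satisfies $\sum_i d_i(y)\le\dim W$. The lemma now follows from (8). ∎

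**Remark 2.** Relation (9) is where the fields part. Over $\mathbb Q$, the two planes meet only in the line through $z$, which forces the vectors of $B_y$ to be 2-adically close. Over $\mathbb F_2$ the two planes coincide, so the binary code of Lemma 3 is free to keep these vectors independent.

### C. The lower bound

**Definition 4.** The lexicographic power $G_\ell^r$ has as its messages the words of length $r$ in the messages of $G_\ell$. A word $j_1\cdots j_r$ interferes at the receiver of a different word $k_1\cdots k_r$ if and only if $j_t\in\mathcal I_{k_t}$, where $t$ is the first position at which they differ.

**Theorem 2.** For every $\eta>0$ there is an SUICP $G$ with the following properties.

1. $G$ has a scalar linear code of length $\beta(G)$ over every field.
2. Every integer matrix, of any dimension $b$, that is valid for $G$ over both $\mathbb Q$ and $\mathbb F_2$ has rate at least $(2-\eta)\beta(G)$.

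*Proof.* Take $G=G_\ell^r$. Tensor products of the rows and decoders in Lemma 3 give a scalar code of length $\ell^r$ over every field. The $\ell^r$ words whose letters all belong to one fixed frame are independent. Hence $\beta(G)=\ell^r$, which proves the first property.

Consider any pair $(C,E)$ whose blocks are indexed by $G_\ell$. Define $\delta$ by (5), and define $\delta'$ by the same formula with $h$ in place of $f$. Let $B$ be the frame given by Lemma 4. By Lemma 1, the restriction map $E\to E|_B$ has a kernel of dimension at most $\delta'$. Thus

$$\dim(\overline C\cap E)\le\dim\big(\overline C|_B\big)+\delta'\le\frac{2f}\ell+c(\delta+\delta').$$

Since $g=f+h-\dim(\overline C\cap E)$, we obtain

$$g\ge\Big(1-\frac2\ell\Big)f+h-c(\delta+\delta').\tag{10}$$

Now let $\mathbf L$ be an integer matrix of dimension $b$ and length $N$ that is valid for $G$ over $\mathbb Q$ and $\mathbb F_2$. We attach a pair to every word of length at most $r$. Its coordinates are the message symbols whose index begins with that word.

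To the empty word we attach the column spaces of $\mathbf L$ over $\mathbb Q$ and over $\mathbb F_2$. Here $E\subseteq\overline C$, so $f,h,g\le N$. Given the pair of a word, partition its coordinates by the next letter and attach the derived pairs to its extensions.

The pair of a word $k$ of length $r$ is $(\mathbb Q^b,\mathbb F_2^b)$. Indeed, over either field, the columns of $\mathbf L\mathbf M_k$ vanish on all words that interfere at $k$. Their restrictions therefore survive each of the $r$ derivations, and on the block of $k$ they form $\mathbf I_b$.

Let $\hat f_t,\hat h_t,\hat g_t$ be $\ell^t$ times the averages of $f,h,g$ over the words of length $t$. The frames partition the letters into independent sets of size $\ell$. By Lemma 1, all three sequences are therefore nonincreasing. In particular,

$$\ell^rb\le\hat f_t\le N,\qquad \ell^rb\le\hat h_t\le N,\qquad \hat g_t\le N.$$

Let $m$ be the number of frames. For $t<r$, $\ell^t$ times the average of $\delta$ over the words of length $t$ equals $m(\hat f_t-\hat f_{t+1})$. The same holds for $\delta'$ and $\hat h$. Averaging (10) gives

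$$N\ge\Big(2-\frac2\ell\Big)\ell^rb-cm\big(\hat f_t-\hat f_{t+1}+\hat h_t-\hat h_{t+1}\big).$$

Summed over $t\in[0:r-1]$, the last bracket telescopes to at most $2N$. Hence

$$\frac Nb\ge\frac{2-2/\ell}{1+2cm/r}\,\ell^r.$$

The constants $c$ and $m$ depend only on $\ell$. Choosing first $\ell$ and then $r$ large proves the second property. ∎

**Corollary 1.** Over all SUICPs,

$$\sup_G\frac{\beta_{enc}(G)}{\beta_{all}(G)}=2.$$

*Proof.* Theorem 1 gives the upper bound. The problems of Theorem 2 have $\beta_{all}=\beta$, and a field independent encoding matrix is valid over both $\mathbb Q$ and $\mathbb F_2$. ∎

## IV. Field Independent Decoding

A receiver that can decode over every field need not have an integer decoder.

**Example 1.** Suppose that $x_0+2x_1$ and $4x_1$ are broadcast, and that a receiver with no side information wants $x_0$. In characteristic two it reads the first symbol. In every other characteristic it subtracts half of the second symbol from the first. Over $\mathbb Z/4\mathbb Z$ it cannot decode.

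We now show that no choice of encoder removes this obstruction in general.

**Definition 5.** Let $q=2^t$ with $t\ge1$, let $n=q^3$, and let $K$ be the product of the first $n$ primes. For $j\in\mathbb Z/K\mathbb Z$, let $w(j)$ be the number of these primes that do not divide $j$. The SUICP $H_q$ has $K$ messages and

$$\mathcal I_k=\{j:\ q\mid w(j-k)\ \text{ and }\ q^2\nmid w(j-k)\}.$$

As with SNI, each $\mathcal I_k$ is a cyclic shift of $\mathcal I_0$. Note that $0\le w(j)\le n$, and that $w(j)=0$ only for $j=0$.

**Lemma 5.** If $P$ is a rational polynomial of degree at most $d$, then the $K\times K$ matrix $[P(w(j-k))]$ has rank at most $K^{8d/n}$.

*Proof.* Let $u_k$ be the concatenation of the indicator vectors of the residues of $k$ modulo the $n$ primes. The $n$th prime is at most $n^2$, so $u_k$ has at most $n^3$ coordinates. We have $w(j-k)=n-u_j\cdot u_k$.

Each row of the matrix is therefore a polynomial of degree at most $d$ in the coordinates of $u_k$. There are at most $(n^3+1)^d\le n^{4d}$ monomials of such degree. Finally, $K\ge n!\ge n^{n/2}$. ∎

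**Theorem 3.** Let $e=(2t+1)q$.

1. $H_q$ has a scalar linear code of length at most $K^{8/q}$ over every field. It has a scalar field independent encoding matrix of length at most $2K^{8/q}$.
2. Every linear code for $H_q$ over $\mathbb Z$ or over $\mathbb Z/2^e\mathbb Z$, of any dimension, has rate at least $K^{1-8(2t+1)/q}$.

In particular, $\beta_{enc}(H_q)\le K^{o(1)}$ and $\beta_{\mathbb Z}(H_q)\ge K^{1-o(1)}$ as $t\to\infty$.

*Proof.* We use a consequence of Lucas' theorem. If $s$ is a power of two and $w\ge1$, then

$$\binom{w-1}{s-1}\text{ is odd}\iff s\mid w.\tag{11}$$

*Part 1.* Suppose that a matrix over a field has a nonzero diagonal and has zero $(j,k)$ entry whenever $j\in\mathcal I_k$. After its columns are scaled, a rank factorization gives a solution of (1) with $b=1$ and length equal to the rank. Consider the polynomials

$$P_1(w)=\binom{w-1}{q^2-1},\qquad P_2(w)=\binom{w/q-1}{q^2}.$$

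Both have degree at most $q^2$ and take the value $\pm1$ at $w=0$.

The values of $P_1$ at integers are integers. By (11), they are even for positive $w$ with $q^2\nmid w$. So $[P_1(w(j-k))]$ has the required form in characteristic two.

The values of $P_2$ at integers lie in $\mathbb Z[\frac12]$, because a binomial polynomial maps $p$-adic integers to $p$-adic integers and $w/q$ is a $p$-adic integer for odd $p$. Moreover, $P_2$ vanishes at $q,2q,\dots,q^3$. So $[P_2(w(j-k))]$ has the required form in every other characteristic.

By Lemma 5, both matrices have rational rank at most $K^{8/q}$, and reduction modulo a prime cannot increase the rank. Theorem 1 then gives the field independent encoding matrix.

*Part 2.* A code over $\mathbb Z$ reduces to one over $\mathbb Z/2^e\mathbb Z$, so it suffices to treat the latter. Lift the matrices in (1) to the integers. The block matrix $\mathbf A=[\mathbf L_j\mathbf M_k]$ has rational rank at most $N$. Modulo $2^e$, its diagonal blocks are $\mathbf I_b$ and its blocks with $j\in\mathcal I_k$ are zero. Put

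$$P_3(w)=\binom{w-1}{q-1}^{e}\ \prod_{i=1}^{q}(w-iq^2).$$

This polynomial is integer valued, and its degree is $e(q-1)+q\le(2t+1)q^2$. We have $P_3(0)=\pm q!\,q^{2q}$, in which the exponent of 2 is

$$(q-1)+2tq=e-1.$$

Suppose that $j\ne k$ and $j\notin\mathcal I_k$, and let $w=w(j-k)\ge1$. If $q\nmid w$, then $2^e\mid P_3(w)$ by (11). Otherwise $q^2\mid w$, and then $P_3(w)=0$.

Multiply the $(j,k)$ block of $\mathbf A$ by $P_3(w(j-k))$, and call the result $\mathbf A'$. The preceding facts give

$$\mathbf A'\equiv2^{e-1}\mathbf I_{Kb}\pmod{2^e}.$$

So $2^{1-e}\mathbf A'$ is an integer matrix with odd determinant, and $\mathbf A'$ has rank $Kb$. On the other hand, $\mathbf A'$ is a submatrix of the Kronecker product of $\mathbf A$ with $[P_3(w(j-k))]$. Lemma 5 gives

$$Kb\le N\,K^{8(2t+1)/q},$$

which is the stated bound. ∎

## V. Discussion

The two forms of field independence that AIR codes possess have very different costs for general SUICPs. Relative to the worst field, a common encoder costs at most a factor of two, and this constant is sharp. A common encoder together with common integer decoders can cost a factor of $K^{1-o(1)}$.

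Two questions are left open. First, AIR matrices have entries $0$ and $1$, whereas Theorem 1 uses arbitrary integers. Theorem 2 applies to such binary matrices, but we do not know whether a constant factor suffices for them. Second, the problems in Theorems 2 and 3 are very large and do not have neighboring interference. We do not know whether $\beta_{all}=\beta_{\mathbb Z}$ for every $(K,D,U)$ problem with SNI.

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998, pp. 1257–1264.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," in *Proc. IEEE FOCS*, 2006, pp. 197–206.

[3] A. Blasiak, R. Kleinberg and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 5811–5823, 2013.

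[4] H. Maleki, V. Cadambe and S. Jafar, "Index coding – an interference alignment perspective," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5402–5432, 2014.

[5] M. B. Vaddi and B. S. Rajan, "A new upperbound on the broadcast rate of index coding problems with symmetric neighboring interference," arXiv:1707.00455, 2017.

[6] M. B. Vaddi and B. S. Rajan, "Reduced complexity index codes and improved upperbound on broadcast rate for neighboring interference problems," arXiv:1901.07123, 2019.

[7] W. T. Tutte, "A homotopy theorem for matroids, I, II," *Trans. Amer. Math. Soc.*, vol. 88, pp. 144–174, 1958.

[8] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, pp. 3544–3551, 2009.

[9] R. Dougherty, C. Freiling and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, pp. 2745–2759, 2005.

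[10] A. Blasiak, R. Kleinberg and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. IEEE FOCS*, 2011.

[11] A. Sharififar, P. Sadeghi and N. Aboutorab, "Generalization of the Fano and non-Fano index coding instances," arXiv:2407.12215, 2024.

[12] J. Connelly and K. Zeger, "Capacity and achievable rate regions for linear network coding over ring alphabets," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[13] R. Cramer and S. Fehr, "Optimal black-box secret sharing over arbitrary abelian groups," in *Proc. CRYPTO*, 2002.

[14] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, no. 3, pp. 417–431, 1996.

[15] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, vol. 1, no. 4, pp. 357–368, 1981.
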